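# Storage capacity of the spike-timing-dependent learning rule in networks of reliably firing neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recurrent networks of $N$ conductance-based spiking neurons in which $P$ random periodic patterns are encoded by Yoshioka's spike-timing-dependent learning rule with a balanced time window. Spikes are counted with a dead time. We assume that a perfect retrieval state exists and is reliable, meaning that its periodic current entrains a single neuron from every initial state, with one transversal spike per period. Apart from marginal cases, we prove that there are three possibilities, distinguished by the linear response of one neuron. The state is unstable already for one pattern, or it is stable for one pattern and unstable for two, or it supports a number of patterns proportional to $N$. In the last case, for a small loading rate $\alpha=P/N$, every pattern is replayed forever from every sufficiently accurate cue. The root-mean-square timing error is eventually $\sigma\sqrt\alpha+O(\alpha^{5/8})$, with an explicit constant $\sigma$. When $\sigma>0$, the capacity at a small timing precision $\varepsilon$ is $(1+O(\varepsilon^{1/4}))\varepsilon^2N/\sigma^2$. We verify all the hypotheses for strongly hyperpolarized Hodgkin-Huxley neurons with fast synapses. For these neurons and long conduction delays, raising the relative intensity of global inhibition reduces the capacity from order $N$ to one.

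## 1 Introduction

The Hopfield model stores a number of patterns proportional to the number of neurons, provided that a small fraction of errors is tolerated. This was found by simulation and by the replica method [1, 2], and was later proved [3, 4]. For memories carried by spike timings [5] the same question is harder. The connections are asymmetric, there is no energy function or clock, and the timing errors of each cycle are passed on to the next.

Yoshioka [6] proposed a network of Hodgkin-Huxley neurons whose connections are formed by spike-timing-dependent plasticity. He reduced its perfect retrieval state to a single-neuron problem, and showed that for finitely many patterns the crosstalk vanishes when the time window has mean zero. He estimated the storage capacity by simulation and left its rigorous derivation open. His subsequent Floquet analysis [7] also concerns finitely many patterns, and it assumes that perturbations stay uncorrelated with the patterns that are not being retrieved.

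The capacity of related integrate-and-fire networks has since been measured numerically [8, 9]. Other studies treat optimized weights [10, 11], or prove memorization in discrete time [12]. For analog neurons and finitely many patterns, Yoshioka, Scarpetta and Marinaro [13] found retrieval states that are stable with one encoded pattern and unstable with several. For binary units, the dynamical mean-field theory of Aguilera and De Martino [14] predicts extensive storage of limit cycles, and also a regime in which crosstalk is amplified without bound. We know of no proof of extensive capacity for a recurrent network of conductance-based neurons with this learning rule.

In the present study we give such a proof, for continuous and for discrete patterns, and we determine the capacity to leading order in the required timing precision. The hypotheses concern one periodically driven neuron. It must respond reliably, and certain characteristic functions must have no unstable zeros. We also prove the converse, that an unstable zero destabilizes retrieval. It follows that the perturbations omitted in [7] can be decisive, even for $P=2$ and a perfectly balanced window.

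The main obstacle is that, at a positive loading rate, the crosstalk is not uniformly small. Some neurons may miss spikes or fire extra ones, and their response cannot be linearized. We use the fact that a small set of neurons has little effect on the overlaps with the patterns, whatever those neurons do. Uniform estimates over small sets of errors go back to [3, 4]. Here they are combined with a linear theory for the jitter of all the other neurons, whose feedback does not weaken as $P/N\to0$.

Section 2 defines the model, and section 3 states the main theorems. Section 4 derives the dynamics of the overlaps, which section 5 uses to prove the theorems. Section 6 constructs networks that satisfy the hypotheses. Section 7 discusses the scope of the results.

## 2 The network and its perfect retrieval state

The state $\xi_i$ of neuron $i$ consists of its membrane potential $V_i$ and finitely many gating variables, which remain in $[0,1]$. It obeys

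$$\dot\xi_i=F(\xi_i)+I_i(t)e_V,\tag{1}$$

where $e_V$ is the unit vector in the direction of $V$ and $F$ is $C^2$. The $V$-component of $F$ is a finite sum $-\sum_l g_l\,(V-E_l)$. The conductances $g_l\ge0$ depend only on the gating variables, and their sum is at least $g_L>0$. The Hodgkin-Huxley equations have this form.

A neuron fires whenever $V\ge V_0$ and a dead time $\tau_{ref}>0$ has passed since its last spike. This agrees with the threshold-crossing rule of [6] when action potentials are shorter than $\tau_{ref}$ and their onsets are more than $\tau_{ref}$ apart. With firing times $t_j(k)$, the current is

$$I_i(t)=\sum_{j,k}\Big[J_{ij}S_1(t-t_j(k))+\frac1N S_0(t-t_j(k))\Big]+I_{ext,i}(t).\tag{2}$$

Here $S_1$ describes the plastic synapses and $S_0$ the global inhibition, with their intensities $A_{pyr}$ and $A_{int}$ included. Each $S_p$ is continuous, vanishes up to a delay $d\ge0$, and is $C^2$ on $[d,\infty)$. We require $S_p,S_p',S_p''$ to decay exponentially. The double exponentials of [6] are the case $d=0$.

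### 2.1 The learning rule

The phases $\theta_i^\mu$ are independent. They are uniform on $(2\pi/Q)\{0,\dots,Q-1\}$ if $2\le Q<\infty$, and on $[0,2\pi)$ if $Q=\infty$. The connections are

$$J_{ij}=\frac1N\sum_{\mu=1}^P w(\theta_i^\mu-\theta_j^\mu).\tag{3}$$

The function $w$ is real, $2\pi$-periodic, Lipschitz, and *balanced*: its mean over a uniform phase is zero. The rule of [6], for patterns of period $T$, is

$$w(\theta)=\sum_{k\in\mathbb Z}W\Big(\frac{T\theta}{2\pi}+kT\Big),\qquad W(t)=\operatorname{sgn}(t)\,\frac{e^{-|t|/\tau_{W,1}}-e^{-|t|/\tau_{W,2}}}{\tau_{W,1}-\tau_{W,2}},\tag{4}$$

with $\tau_{W,1}>\tau_{W,2}>0$.

On the set of phases we expand $w(\theta)=\sum_{m\ne0}w_me^{im\theta}$. Fourier indices run over $\mathbb Z$ if $Q=\infty$ and over residues modulo $Q$ otherwise. Put $\ell_m=\log(e+|m|)$. Since $w$ is Lipschitz, $\sum_m|w_m|\ell_m^2<\infty$.

### 2.2 Reliable perfect retrieval

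Given a replay period $\tilde T$, put $\omega=2\pi/\tilde T$. In perfect retrieval of pattern 1, neuron $j$ fires at the times $t_j^*+k\tilde T$, where $t_j^*=\theta_j^1/\omega$. The expected counting measure of these times is

$$\nu=\frac1Q\sum_{n\in\mathbb Z}\delta_{n\tilde T/Q}\quad(Q<\infty),\qquad \nu(d\tau)=\frac{d\tau}{\tilde T}\quad(Q=\infty).$$

As in [6], the limiting current into a neuron of phase zero is

$$I^*(t)=\int\big[w(\omega\tau)S_1(t+\tau)+S_0(t+\tau)\big]\,\nu(d\tau).\tag{5}$$

We say that there is a *reliable perfect retrieval state* if (1), driven by $I^*$, has a $\tilde T$-periodic solution $\xi^*$ with two properties.

**(R1)** $V^*(0)=V_0$, $\dot V^*(0)>0$, and $V^*<V_0$ on $[\tau_*,\tilde T)$ for some $0<\tau_*<\min(\tau_{ref},\tilde T-\tau_{ref})$.

**(R2)** The Floquet multipliers of $\xi^*$ lie in the open unit disc, and every solution of this driven single-neuron equation converges to $\xi^*$.

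Condition (R1) is a nondegenerate form of the self-consistency condition of [6]. Condition (R2) allows a neuron to recover after misfiring. Such a state is assumed and fixed through section 5.

### 2.3 Cues, timing error and capacity

On $\mathbb C^N$ we use the norm $\|v\|^2=N^{-1}\sum_j|v_j|^2$. For a scalar or vector function of time we use the fading-memory norm (compare [15])

$$\|x\|_t^2=\int_{-\infty}^te^{-2\gamma(t-s)}\|x(s)\|^2ds.$$

The constant $\gamma>0$ depends only on the model and is fixed in Lemma 1. Note that $\|x\|_s\le e^{\gamma(t-s)}\|x\|_t$ for $s\le t$.

A *cue* is any history of the network on $t<0$ with bounded states and bounded measurable external currents. For $t\ge0$ we set $I_{ext}=0$. Write $\mathbf I^*(t)=(I^*(t-t_j^*))_j$. The *error of the cue* is $\delta=\|I-\mathbf I^*\|_0$. Thus a cue of error $O(\delta)$ need only last a time $O(\log(1/\delta))$, and it may be wrong by a bounded amount on a fraction $\delta^2$ of the neurons.

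For $\varphi\in\mathbb R$, consider the half-open interval of length $\tilde T$ centered at $t_j^*+\varphi$. If neuron $j$ fires exactly once in it, let $u_j(\varphi)$ be the signed distance of that spike from the center. Otherwise put $u_j(\varphi)=\tilde T$. The *timing error* is

$$\mathcal E(t)=\inf_{t\le\varphi\le t+\tilde T}\|u(\varphi)\|.$$

It ignores a common shift of all spikes and penalizes missing and extra ones. The same definitions apply to every pattern.

A pattern is *stored with precision* $\varepsilon$ if every cue of error at most $\varepsilon$ leads to

$$\sup_{t\ge0}\mathcal E(t)\le\sqrt\varepsilon,\qquad\limsup_{t\to\infty}\mathcal E(t)\le\varepsilon.$$

Add patterns to (3) one at a time. The *capacity* $P^c(\varepsilon)$ is the number of patterns present just before some pattern first fails to be stored.

## 3 The response of one neuron determines the capacity

Let $\Psi(t,s)$ be the fundamental matrix of the variational equation along $\xi^*$. Define

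$$Z(s)=\frac{e_V\cdot\Psi(0,-s)e_V}{\dot V^*(0)}\,\mathbf 1_{s\ge0},\qquad G_p=Z*S_p,\qquad K_p=Z*S_p'.$$

Thus $Z(s)$ is the advance of a spike per unit charge injected a time $s$ before it. Writing $\hat f(\lambda)=\int f(\tau)e^{-\lambda\tau}\nu(d\tau)$, we introduce

$$D(\lambda)=1-\int\big[w(\omega\tau)K_1(\tau)+K_0(\tau)\big]e^{-\lambda\tau}\nu(d\tau),\qquad D_m(\lambda)=1-w_m\hat K_1(\lambda).\tag{6}$$

For finite $Q$ we take $\lambda$ modulo $iQ\omega$. Differentiating the equation for $\xi^*$ gives $\int Z(s)\dot I^*(-s)\,ds=1$, which says that $D(0)=0$. This zero corresponds to time translation. The stability conditions are the following.

**(S1)** The only zero of $D$ in $\operatorname{Re}\lambda\ge0$ is a simple zero at $0$.

**(S2)** No $D_m$ has a zero in $\operatorname{Re}\lambda\ge0$.

The first concerns perturbations of the kind studied in [7]. The second concerns jitter correlated with another pattern. Under (S2), define

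$$\sigma^2=\sum_{m\ne0}\sum_n\sigma_{mn}^2,\qquad\sigma_{mn}=\left|\frac{w_m\hat G_1(in\omega)}{1-w_m\hat K_1(in\omega)}\right|.\tag{7}$$

The denominators are bounded away from zero (see the proof of Lemma 3), so the sum is finite by Parseval's identity. They play the role of the noise amplification factor in the theories [2, 16].

Below, "with overwhelming probability" means with probability at least $1-e^{-cN}$ for all $N\ge N_0$, where $c>0$ and $N_0$ may depend on $\alpha$. All other constants depend only on the model and the retrieval state.

**Theorem 1.** *Suppose that a reliable perfect retrieval state satisfies (S1) and (S2). There are $\alpha_0,\delta_0,\kappa,C>0$ such that, for $0<\alpha\le\alpha_0$ and $P\le\alpha N$, the following holds with overwhelming probability. For every encoded pattern, every cue of error $\delta\le\delta_0$ and every $t\ge0$,*

$$\Big|\mathcal E(t)-\sigma\sqrt{P/N}\Big|\le C(\delta+\sqrt\alpha)\,e^{-\kappa t}+C\alpha^{5/8}.\tag{8}$$

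*For $P=1$, condition (S1) alone gives (8) with $\sigma$ replaced by $0$.*

**Theorem 2.** *For a reliable perfect retrieval state, suppose that $D$ has a zero with positive real part, or that $P\ge2$ and some $D_m$ has one. There are $\alpha_0,\varepsilon_0,C>0$ such that, for $0<\alpha\le\alpha_0$ and $P\le\alpha N$, the following holds with overwhelming probability. Every pattern has a cue of error at most $C\alpha^{2/5}$ after which $\mathcal E(t)\ge\varepsilon_0$ for some $t\ge0$.*

**Corollary.** *Fix a reliable perfect retrieval state and a sufficiently small $\varepsilon>0$. With probability tending to one as $N\to\infty$:*

1. *$P^c(\varepsilon)=0$ if $D$ has a zero with positive real part.*
2. *$P^c(\varepsilon)=1$ if (S1) holds and some $D_m$ has a zero with positive real part.*
3. *$P^c(\varepsilon)$ is at least a positive multiple of $N$ if (S1) and (S2) hold. If also $\sigma>0$, then*

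$$P^c(\varepsilon)=\big(1+O(\varepsilon^{1/4})\big)\,\frac{\varepsilon^2}{\sigma^2}\,N.\tag{9}$$

*Proof.* For all the claims but (9), apply the theorems with $\alpha$ sufficiently small in terms of $\varepsilon$, and take a union bound over $P$. For (9), use $\alpha=2\varepsilon^2/\sigma^2$. Then (8) gives $\sup\mathcal E\le C\varepsilon$ and $\limsup\mathcal E=\sigma\sqrt{P/N}+O(\varepsilon^{5/4})$. ∎

## 4 Analysis of the network with an extensive number of encoded patterns

By symmetry and a union bound, it suffices to treat retrieval of pattern 1.

### 4.1 Response of one neuron to an arbitrary perturbation

Let a neuron of phase zero receive the current $I^*+x$, with $x$ and the state bounded on each half-line $(-\infty,t]$. Put

$$X(t)=\|x\|_t,\quad X_k=X((k+1)\tilde T),\quad u_k=u(k\tilde T),\quad U_k=-(Z*x)(k\tilde T),$$

and let $f(X)=\min(X,X^{3/2})$.

**Lemma 1.** *For sufficiently small $\gamma$ there are $c_0,C>0$ with the following properties.*

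*(a) If $X_k\le c_0$, then $|u_k|\le\tilde T/8$. In all cases $|u_k-U_k|\le Cf(X_k)$.*

*(b) For $p=0,1$, the remainder*

$$r^p(t)=\sum_{\text{spikes }s}S_p(t-s)-\sum_k\big[S_p(t-k\tilde T)-U_kS_p'(t-k\tilde T)\big]$$

*satisfies $\|r^p\|_{L^2[t-1,t]}\le Cf(X(t))$.*

*Proof. Step 1: recovery from large perturbations.* Let $Y=|\xi-\xi^*|$. The conductance form gives a constant $R$ such that

$$Y(t)\le e^{-g_L(t-s)}Y(s)+R+\int_s^t|x|.\tag{10}$$

When $x=0$ and $Y(0)\le4R$, condition (R2) and compactness give $Y(t)\le Ce^{-ct}Y(0)$. Choose a multiple $L$ of $\tilde T$ for which $Ce^{-cL}\le1/2$ and $e^{-g_LL}\le1/4$. Then, for every $x$ and every initial state,

$$Y(L)\le\tfrac12Y(0)+C\int_0^L|x|.$$

Indeed, if $Y(0)\ge4R$ or $\int_0^L|x|\ge1$, this follows from (10). Otherwise the solution stays in a fixed compact set, and Gronwall's inequality compares it with the solution for $x=0$. The same argument gives $Y(t)\le C(Y(0)+\int_0^t|x|)$ for $0\le t\le L$. Iterating, we obtain for small $\gamma$ and $s_0\in L\mathbb Z$ the input-to-state estimate

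$$Y(t)\le Ce^{-4\gamma(t-s_0)}Y(s_0)+C\int_{s_0}^te^{-4\gamma(t-s)}|x(s)|\,ds.\tag{11}$$

Fix $\gamma$ so small that $\Psi,Z,Z',S_p,S_p',S_p''$ also decay at rate $4\gamma$. Letting $s_0\to-\infty$ gives $Y(t)\le CX(t)$.

*Step 2: linearization.* Suppose that $0<X=X(t)\le1$, and define $t_1$ by $e^{\gamma t_1}X=1$. On $[t-t_1,t]$ we have $Y(s)\le CXe^{\gamma(t-s)}\le C$, so the Taylor remainder of $F$ is $O(X^2e^{2\gamma(t-s)})$. Variation of constants from $t-t_1$ yields

$$V(t)-V^*(t)=V_{lin}(t)+O(X^2),\qquad V_{lin}(t)=\int_{-\infty}^te_V\cdot\Psi(t,s)e_V\,x(s)\,ds.\tag{12}$$

Here the initial term and the part of the integral before $t-t_1$ are both $O(e^{-4\gamma t_1})=O(X^4)$. The case $X=0$ is trivial.

*Step 3: spike times.* Choose a small $\eta>0$ such that $\dot V^*>0$ on $[-\eta,\eta]$ and $\tau_*+\eta<\min(\tau_{ref},\tilde T-\tau_{ref})$. Take $k=0$ and $X_0\le c_0$, with $c_0$ small.

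By (R1), $V<V_0$ on $[\tau_*-\tilde T,-\eta]$, an interval longer than the dead time, while $V(\eta)>V_0$. The neuron therefore fires at its first crossing in $(-\eta,\eta)$. The next dead time lasts beyond $\tau_*$, and $V<V_0$ on $[\tau_*,\tilde T-\eta]$. The same reasoning applies to the preceding cycle, so this is the only spike within $\tilde T/2$ of zero.

Transversality gives $|u_0|\le CX_0$. Since $\dot V^*$ is Lipschitz, (12) gives $\dot V^*(0)u_0=-V_{lin}(u_0)+O(X_0^2)$. By Cauchy–Schwarz, $|V_{lin}(u_0)-V_{lin}(0)|\le CX_0|u_0|^{1/2}$. Hence $|u_0-U_0|\le CX_0^{3/2}$. If $X_0>c_0$, both $|u_0|$ and $|U_0|$ are at most $CX_0$. This proves (a).

*Step 4: synaptic output.* By causality we may set $x=0$ after time $t$, so that $X_k\le Ce^{\gamma(t-k\tilde T)}X(t)$. Split $r^p$ into the contributions of the cycles $k$. Only those with $k\tilde T\le t+\tilde T/2$ matter.

If $X_k\le c_0$, the Taylor error of $S_p(\cdot-u_k)$ is $O(u_k^2)$, except on an interval of length $|u_k|$ where it is $O(|u_k|)$. If $X_k>c_0$, the cycle contains at most $1+\tilde T/\tau_{ref}$ spikes. In either case, using (a) and the decay of $S_p$, the cycle contributes at most $Ce^{-4\gamma(t-k\tilde T)}f(X_k)$ to the norm. Since $f(AX)\le A^{3/2}f(X)$ for $A\ge1$, summing proves (b). ∎

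### 4.2 A small set of neurons has little effect on the overlaps

Let $a=(a_0,(a_{\mu m}))$ be a square-summable vector, with $1\le\mu\le P$ and $w_m\ne0$. Define

$$(\Phi a)_j=a_0+\sum_{\mu,m}|w_m|^{1/2}e^{im\theta_j^\mu}a_{\mu m}.$$

The adjoint $\Phi^*$ maps an activity vector to its weighted overlaps. Let $\Lambda_0$ project on the coordinate $0$, whose unit vector is $e_0$. Let $\Lambda_1$ annihilate $e_0$ and multiply $a_{\mu m}$ by $w_m/|w_m|$. Then $\Phi\Lambda_1\Phi^*=J$, and every entry of $\Phi\Lambda_0\Phi^*$ is $1/N$.

We call the coordinates $0$ and $(1,m)$ *longitudinal*, and the others *transverse*. We call $a$ real if $a_0\in\mathbb R$ and $a_{\mu,-m}=\overline{a_{\mu m}}$. The dynamics below preserves this property.

For a real function $q$ on $[0,2\pi)$, let $|q|_{BV}$ be its supremum norm plus its total variation, and put

$$M_N[q]=\Phi^*\operatorname{diag}\big(q(\theta_j^1)\big)\Phi,\qquad M[q]=\mathbb E\,M_N[q].$$

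Because the window is balanced, no index $m=0$ occurs. Hence $M[q]$ has one longitudinal block, independent of $N$ and $P$, and it multiplies each transverse coordinate $(\mu,m)$ by $|w_m|\,\mathbb Eq$.

**Lemma 2.** *Let $0<\alpha\le1$ and $P\le\alpha N$. With overwhelming probability:*

*(a) $\|M_N[q]-M[q]\|\le C\sqrt\alpha\,|q|_{BV}$ for all $q$. For the longitudinal block the bound is $C\alpha|q|_{BV}$.*

*(b) $\|\mathbf 1_B\Phi\|\le C\varepsilon^{1/4}$ for all $\varepsilon\ge\sqrt\alpha$ and all sets $B$ of at most $\varepsilon N$ neurons. In particular, $\|\Phi\|\le C$.*

*(c) Under (S2), the numbers $o_{\mu mn}=N^{-1}\sum_je^{-im\theta_j^\mu-in\theta_j^1}$ satisfy*

$$\sum_{\mu\ge2}\sum_{m,n}\sigma_{mn}^2|o_{\mu mn}|^2=\sigma^2P/N+O(\alpha^{3/2}).$$

*Proof.* We use Bernstein's inequality [17, Theorem 2.8.1]: a sum of $n$ independent centered variables with bounded subexponential norms exceeds $s$ in modulus with probability at most $2e^{-c\min(s^2/n,s)}$.

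For $m\ne0$ let $\Phi_m=(e^{im\theta_j^\mu})_{j,\mu}$, and let $\Phi_0$ be the column of ones. For a unit vector $v$, the variables $(\Phi_mv)_j$ are independent and uniformly subgaussian, by Hoeffding's inequality.

(a) First let $q$ be the indicator of an interval. Apply Bernstein's inequality to the bilinear form of $\Phi_m^*\operatorname{diag}(q)\Phi_{m'}$, on $1/4$-nets of at most $9^{2P}$ unit vectors. This matrix is within $C\sqrt\alpha\,\ell_m\ell_{m'}$ of its mean, except with probability $Ce^{-\alpha N\ell_m\ell_{m'}}$. For large $N$ these probabilities sum to $O(e^{-\alpha N})$. The squared norm of a block operator is at most the sum of the squared norms of its blocks. Since $\sum|w_m|\ell_m^2<\infty$, the bound follows for this $q$.

Take a union bound over the intervals $[0,2\pi l/N)$, or over the $Q$ distinct initial intervals if $Q$ is finite. Both $M_N$ and $M$ are monotone in $q$, and for $Q=\infty$ a grid cell changes $M$ by $O(1/N)$. The bound therefore holds for all initial intervals. It extends to monotone functions by integrating over level sets, and then to their differences. For the longitudinal block, apply the result with $P=1$ and $\alpha^2$ in place of $\alpha$.

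(b) For a fixed set $B$ and a unit vector $v$, we have $\mathbb E\exp(c\sum_{j\in B}|(\Phi_mv)_j|^2)\le2^{|B|}$. There are at most $(e/\beta)^{\beta N}$ sets of size $\beta N$. Markov's inequality and a union bound over nets, sets, sizes and $m$ give

$$\|\mathbf 1_B\Phi_m\|^2\le C\ell_m\big(\alpha+\beta\log(e/\beta)\big),\qquad\beta=|B|/N.$$

The right side is at most $C\ell_m\sqrt\varepsilon$. Now sum with the weights $|w_m|$, and with weight one for $m=0$.

(c) Condition on pattern 1. Each $N|o_{\mu mn}|^2$ has mean one and bounded subexponential norm. So the variables $N\sum_{m,n}\sigma_{mn}^2|o_{\mu mn}|^2$ are independent in $\mu$, with mean $\sigma^2$ and bounded subexponential norm. Apply Bernstein's inequality with $s=\alpha^{3/2}N$. ∎

From now on the patterns are fixed in this event, and every argument is deterministic.

### 4.3 The overlaps obey an almost linear equation

Define

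$$y_p(t;\theta)=\sum_kS_p(t-\theta/\omega-k\tilde T),\qquad q_p(t,s;\theta)=\sum_kS_p'(t-\theta/\omega-k\tilde T)\,Z(\theta/\omega+k\tilde T-s).$$

As functions of $\theta$, both $y_p$ and $\partial_ty_p$ have bounded $BV$ norm. Also, $q_p$ vanishes for $s>t$, and $|q_p|_{BV}\le Ce^{-3\gamma(t-s)}$. Put

$$a^*(t)=\sum_p\Lambda_pM[y_p(t)]e_0,\qquad b(t)=\sum_p\Lambda_p(M_N-M)[y_p(t)]e_0.$$

By (5), $\Phi a^*=\mathbf I^*$. The periodic function $b$ is the crosstalk. Lemma 2(a) bounds $b$ and $\dot b$ by $C\sqrt\alpha$, and the longitudinal part $b^\parallel$ by $C\alpha$. Write $b^\perp=b-b^\parallel$.

Let $x=I-\mathbf I^*$. Inserting Lemma 1(b) into (2), we obtain for $t\ge0$ the exact equations

$$x=\Phi a,\qquad a=b+\mathcal Bx+\rho,\tag{13}$$

where

$$\mathcal Bx(t)=\sum_p\Lambda_p\Phi^*\Big(\int q_p(t,s;\theta_j^1)x_j(s)\,ds\Big)_j,\qquad\rho=\sum_p\Lambda_p\Phi^*r^p.$$

The kernel of $\mathcal B$ has norm at most $Ce^{-3\gamma(t-s)}$. Let $\mathcal L$ be the operator with kernel $\sum_p\Lambda_pM[q_p(t,s)]$. Lemma 2(a) gives, for any function $a$,

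$$\|(\mathcal B\Phi-\mathcal L)a(t)\|\le C\sqrt\alpha\,\|a\|_t.\tag{14}$$

The central estimate is that the remainder is of higher order, even though some neurons misfire:

$$\|\rho\|_{L^2[t-1,t]}\le C\varepsilon^{5/4}\qquad\text{whenever }\|x\|_t\le\varepsilon\text{ and }\varepsilon\ge\sqrt\alpha.\tag{15}$$

To see this, let $X_j=\|x_j\|_t$ and $B=\{j:X_j>\sqrt\varepsilon\}$, so that $|B|\le\varepsilon N$. Outside $B$ we have $f(X_j)\le\varepsilon^{1/4}X_j$. On $B$ we use $f(X_j)\le X_j$ together with $\|\Phi^*\mathbf 1_B\|\le C\varepsilon^{1/4}$.

We next factor $\mathcal L=\mathcal S\mathcal Z$. The operator $\mathcal Z$ maps $a$ to the following functions on the support of $\nu$:

$$v_0(\tau)=(Z*a_0)(\tau)+\sum_m|w_m|^{1/2}e^{im\omega\tau}(Z*a_{1m})(\tau),\qquad v_{\mu m}=Z*a_{\mu m}\quad(\mu\ge2).$$

The operator $\mathcal S$ is given by

$$\begin{aligned}(\mathcal Sv)_0(t)&=\int S_0'(t-\tau)v_0(\tau)\,\nu(d\tau),\\(\mathcal Sv)_{1m}(t)&=w_m|w_m|^{-1/2}\int S_1'(t-\tau)e^{-im\omega\tau}v_0(\tau)\,\nu(d\tau),\\(\mathcal Sv)_{\mu m}(t)&=w_m\int S_1'(t-\tau)v_{\mu m}(\tau)\,\nu(d\tau)\qquad(\mu\ge2).\end{aligned}$$

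The reversed product $\mathcal Z\mathcal S$ is diagonal. It convolves $v_0$ with $w(\omega\tau)K_1+K_0$, and $v_{\mu m}$ with $w_mK_1$, with respect to $\nu$. Hence the symbols of $1-\mathcal Z\mathcal S$ are $D$ and the $D_m$, whatever the value of $P$. Also, $\mathcal S$ maps the function $v_0\equiv1$, with all other components zero, to $\dot a^*$.

**Lemma 3.** *Consider functions that vanish for $t<0$, and disregard the $D_m$ if $P=1$.*

*(a) The functions $D,D_m$ have finitely many zeros altogether in $\operatorname{Re}\lambda\ge-\gamma$. If all have real part less than $\beta'>0$, then $(1-\mathcal L)^{-1}-1$ has a causal kernel of norm at most $Ce^{\beta'(t-s)}$.*

*(b) Under (S1) and (S2) there is $\kappa\in(0,\gamma)$ with the following property. If $h$ is real and $\|h(t)\|\le e^{-\gamma t}$, then for some real $\psi$ with $|\psi|\le C$,*

$$\|(1-\mathcal L)^{-1}h(t)-\psi\dot a^*(t)\|\le Ce^{-\kappa t}\qquad(t\ge0).$$

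*Proof.* We have $(1-\mathcal L)^{-1}=1+\mathcal S(1-\mathcal Z\mathcal S)^{-1}\mathcal Z$. It suffices to bound the scalar resolvent kernels, whose transforms are $1/D-1$ and $1/D_m-1$.

For finite $Q$, the functions $D,D_m$ are power series in $z=e^{-\lambda\tilde T/Q}$. They have constant term one and converge for $\operatorname{Re}\lambda>-3\gamma$. Cauchy's formula gives the resolvent kernels.

For $Q=\infty$, the Laplace transforms of $Z$ and $S_p'$ are $O((1+|\lambda|)^{-1})$ on $\operatorname{Re}\lambda\ge-\gamma$, so $\hat K_p=O((1+|\lambda|)^{-2})$ there. Moreover,

$$1-D(\lambda)=\hat K_0(\lambda)+\sum_mw_m\hat K_1(\lambda-im\omega).$$

Thus $1-D$ and $1-D_m$ vanish at infinity in this half-plane and are integrable on vertical lines. Since $w_m\to0$, all but finitely many $D_m$ stay within $1/2$ of one. Laplace inversion gives the resolvent kernels, with bounds uniform in $m$.

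In both cases there are finitely many zeros, and inversion along $\operatorname{Re}\lambda=\beta'$ proves (a). For (b), move the contour slightly to the left of the imaginary axis. The only pole crossed is the simple pole of $1/D$ at zero. So the transverse kernels decay exponentially, and the longitudinal kernel converges exponentially to a constant. Consequently $(1-\mathcal Z\mathcal S)^{-1}\mathcal Zh$ converges exponentially to $v_0\equiv\psi$, $v_{\mu m}=0$. Now apply $\mathcal S$. ∎

### 4.4 The overlaps determine the timing error

For a real function $a$, with $v=\mathcal Za$, and an integer $k$, put

$$U(\theta^1,\dots,\theta^P)=-v_0(\tau)-\sum_{\mu\ge2,\,m}|w_m|^{1/2}e^{im\theta^\mu}v_{\mu m}(\tau),\qquad\tau=\theta^1/\omega+k\tilde T.\tag{16}$$

Evaluated at the phases of neuron $j$, this is its linearized spike shift under the input $\Phi a$. Below, $\mathbb EU^2$ and $\operatorname{Var}U$ refer to fresh uniform phases, with $a$ held fixed.

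**Lemma 4.** *Suppose that $\|x-\Phi a\|_t\le\eta$ and $\|a\|_t\le\varepsilon$ at $t=(k+3)\tilde T$, where $\max(\eta,\sqrt\alpha)\le\varepsilon$ and $\varepsilon$ is sufficiently small. Then*

$$\|u(k\tilde T)\|\le\sqrt{\mathbb EU^2}+C(\eta+\varepsilon^{5/4}),\qquad\inf_{|s|\le\tilde T/2}\|u(k\tilde T+s)\|\ge\sqrt{\operatorname{Var}U}-C(\eta+\varepsilon^{5/4}).$$

*Proof.* Define $X_j$ and $B$ as after (15). Then $|B|\le C\varepsilon N$, and Lemma 2(b) gives $\|\mathbf 1_BX\|\le\eta+C\varepsilon^{5/4}$. Hence $\|f(X)\|\le C(\eta+\varepsilon^{5/4})$. By Lemma 1(a), $u(k\tilde T)$ is within $C(\eta+\varepsilon^{5/4})$ of the vector $\mathbf U$ of values of (16) at the neurons.

Call a neuron regular if its shifts in the cycles $k-1,k,k+1$ are at most $\tilde T/8$ in modulus. An irregular neuron has $X_j\ge c$, so the fraction of such neurons is at most $C\|\mathbf 1_BX\|^2$. For a regular neuron, $u_j(k\tilde T+s)=u_j(k\tilde T)-s$ if $|s|\le\tilde T/4$, and $|u_j(k\tilde T+s)|\ge\tilde T/8$ if $\tilde T/4<|s|\le\tilde T/2$. Thus $\|u(k\tilde T+s)\|=\|\mathbf U-s\|+O(\eta+\varepsilon^{5/4})$ in the first case, and this norm is at least $\tilde T/10$ in the second.

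It remains to compare moments. Let $z_s(\theta)=Z(\theta/\omega+k\tilde T-s)$. The empirical mean and mean square of $\mathbf U$ are

$$-\int\langle e_0,M_N[z_s]a(s)\rangle\,ds,\qquad\iint\langle a(s),M_N[z_sz_{s'}]a(s')\rangle\,ds\,ds'.$$

Replacing $M_N$ by $M$ gives $\mathbb EU$ and $\mathbb EU^2$. By Lemma 2(a), the errors are $O(\sqrt\alpha\,\varepsilon)$ and $O(\sqrt\alpha\,\varepsilon^2)$. This holds even if $a$ depends on the patterns, because that lemma bounds an operator norm. The root mean square and the standard deviation therefore change by $O(\varepsilon^{3/2})$. ∎

## 5 Persistence and breakdown of retrieval

### 5.1 The stable case: proof of Theorem 1

We first include the linear response to the crosstalk in the reference state. By (S2), the equation $a^\circ=b^\perp+\mathcal La^\circ$ has the periodic transverse solution

$$a^\circ=b^\perp+\mathcal S(1-\mathcal Z\mathcal S)^{-1}\mathcal Zb^\perp.$$

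For $P=1$ put $a^\circ=0$. The supremum of $\|a^\circ\|$ and the total variation of $a^\circ$ over a period are $O(\sqrt\alpha)$. We have

$$(\mathcal Zb^\perp)_{\mu m}(\tau)=\frac{w_m}{|w_m|^{1/2}N}\sum_{j,k}e^{-im\theta_j^\mu}G_1(\tau-t_j^*-k\tilde T).$$

So the $n$-th Fourier coefficient of $(\mathcal Za^\circ)_{\mu m}$ is $w_m|w_m|^{-1/2}\hat G_1(in\omega)\,o_{\mu mn}/D_m(in\omega)$. By Parseval's identity and Lemma 2(c), the variable (16) associated with $a^\circ$ satisfies

$$\mathbb EU=0,\qquad\sqrt{\operatorname{Var}U}=\sigma\sqrt{P/N}+O(\alpha^{3/4}).\tag{17}$$

Let $I^\circ=\mathbf I^*+\Phi a^\circ$. The phase of the replay may drift, so we measure the distance $\eta(\varphi)=\|I-I^\circ(\cdot-\varphi)\|_\varphi$.

*Claim.* There is a multiple $L\ge6\tilde T$ of $\tilde T$ with the following property. If $\varphi\ge0$, and $\eta=\eta(\varphi)$ and $\alpha$ are sufficiently small, then

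$$\|I-I^\circ(\cdot-\varphi)\|_t\le C(\eta+\alpha^{5/8})\qquad(\varphi\le t\le\varphi+2L),\tag{18}$$

and some $\varphi'\in[\varphi+L-2\tilde T,\varphi+L]$ satisfies

$$\eta(\varphi')\le\tfrac12\eta+C\alpha^{5/8}.\tag{19}$$

To prove this, shift time so that $\varphi=0$, and put $\varepsilon=\eta+\sqrt\alpha$. For the moment we write $C_L$ for constants that depend on $L$. Let $\tilde a=a-a^\circ$ for $t\ge0$, and $\tilde a=0$ for $t<0$. For $t\ge0$, equation (13) becomes $\tilde a=\mathcal L\tilde a+h+\chi$, with

$$h=\mathcal B\big[(I-I^\circ)\mathbf 1_{t<0}\big],\qquad\chi=b^\parallel+(\mathcal B\Phi-\mathcal L)(a^\circ+\tilde a)+\rho.$$

Here $\|h(t)\|\le C\eta e^{-3\gamma t}$.

Let $Y(t)=\|\tilde a\|_{L^2[0,t]}$, so that $\|x\|_t\le C(\varepsilon+Y(t))$. As long as $t\le2L$ and $\varepsilon+Y(t)\le1$, the bounds (14) and (15) give $\|\chi\|_{L^2[0,t]}\le C_L(\varepsilon+Y(t))^{5/4}$. By Lemma 3(a),

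$$Y(t)\le C_L\eta+C_L(\varepsilon+Y(t))^{5/4}.$$

The function $Y$ is continuous and $Y(0)=0$. For small $\varepsilon$ it follows that $Y(2L)\le C_L\varepsilon$. Therefore $\|\chi\|_{L^2[0,2L]}\le C_L\varepsilon^{5/4}$ and $Y(2L)\le C_L(\eta+\varepsilon^{5/4})$, which proves (18).

Apply Lemma 3(b) to $h$ and Lemma 3(a) to $\chi$. For some real $\psi$ with $|\psi|\le C\eta$,

$$\|I-I^\circ-\psi\dot{\mathbf I}^*\|_L\le Ce^{-\kappa L}\eta+C_L\varepsilon^{5/4}.$$

A periodic function of bounded variation changes by $O(|\psi|^{1/2})$ in $L^2$ when shifted by $\psi$. Applying this to $\dot I^*$ and $a^\circ$ gives

$$\|I^\circ(\cdot+\psi)-I^\circ-\psi\dot{\mathbf I}^*\|_L\le C\big(|\psi|^{3/2}+\sqrt\alpha\,|\psi|^{1/2}\big)\le C\varepsilon^{3/2}.$$

Take $\varphi'=L-\tilde T-\psi$, so that $I^\circ(\cdot-\varphi')=I^\circ(\cdot+\psi)$. Then

$$\eta(\varphi')\le Ce^{-\kappa L}\eta+C_L(\eta^{5/4}+\alpha^{5/8}).$$

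Choose first $L$ large and then $\eta,\alpha$ small. This proves (19) and the claim.

Now start from $\varphi_0=0$, where $\eta(0)\le\delta+C\sqrt\alpha$. For small $\delta_0$ and $\alpha_0$, the claim can be iterated indefinitely. It produces times $\varphi_n\to\infty$ with gaps at most $L$, for which

$$\eta(\varphi_n)\le2^{-n}(\delta+C\sqrt\alpha)+C\alpha^{5/8}.$$

For $t\in[\varphi_n,\varphi_{n+1}]$, move the time origin to $\varphi_n$. By (18), Lemma 4 applies to every cycle that enters $\mathcal E(t)$, with $a=a^\circ$, $\eta=C(\eta(\varphi_n)+\alpha^{5/8})$ and $\varepsilon=\eta+C\sqrt\alpha$. The interval $[t,t+\tilde T]$ contains a point $\varphi_n+k\tilde T$, so the lemma bounds $\mathcal E(t)$ from both sides. Together with (17), this proves (8). ∎

### 5.2 The unstable case: proof of Theorem 2

We follow the fastest growing mode, as is standard in proofs of nonlinear instability [18]. Among the zeros of $D$, and of the $D_m$ if $P\ge2$, choose $\lambda$ with the largest real part $\beta>0$. Let $v$ equal $e^{\lambda\tau}$ in the corresponding component, $v_0$ or $v_{2m}$, and zero in the others. Then $\mathcal Z\mathcal Sv=v$. For a multiple $L$ of $\tilde T$, the function

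$$a^\sharp(t)=\varepsilon_1\operatorname{Re}\big[\zeta\,(\mathcal Sv)(t-L)\big]$$

solves $a^\sharp=\mathcal La^\sharp$ on $\mathbb R$. The real part is taken in the sense of section 4.2.

Neither $e^{\lambda\theta^1/\omega}$ nor $e^{\lambda\theta^1/\omega+im\theta^2}$ is a constant random variable. We can therefore choose $\zeta\in\{1,i\}$ such that the variable (16), for $a^\sharp$ and $k=L/\tilde T$, has standard deviation $c\varepsilon_1$ with $c>0$ independent of $L$.

Put $\varepsilon(t)=\varepsilon_1e^{\beta(t-L)}$, and take the largest $L$ for which $\varepsilon(0)\ge\alpha^{2/5}$. It is positive for small $\alpha$. As the cue, choose the external currents so that $x=\Phi a^\sharp$ for $t<0$. A bounded history with this input exists: start on $\xi^*$ at earlier and earlier times, and use (11) and compactness. This history approaches $\xi^*$ as $t\to-\infty$, so its spikes are well defined. The error of the cue is at most $C\alpha^{2/5}$.

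Let $\tilde a=a-a^\sharp$ for $t\ge0$, and $\tilde a=0$ for $t<0$. By (13), for $t\ge0$,

$$\tilde a=\mathcal L\tilde a+\chi,\qquad\chi=b+(\mathcal B\Phi-\mathcal L)(a^\sharp+\tilde a)+\rho.$$

Set $\chi=0$ for $t<0$. Suppose that $t\le L+3\tilde T$ and $\|\tilde a\|_s\le\varepsilon(s)$ for all $s\le t$. Since $\sqrt\alpha\le\varepsilon(0)^{5/4}$, the bounds (14) and (15) give $\|\chi\|_s\le C\varepsilon(s)^{5/4}$ for these $s$. Lemma 3(a), with $\beta'=9\beta/8$, and Minkowski's inequality yield

$$\|\tilde a\|_t\le\|\chi\|_t+C\int_0^te^{9\beta s/8}\|\chi\|_{t-s}\,ds\le C\varepsilon(t)^{5/4}.$$

For small $\varepsilon_1$ this is less than $\varepsilon(t)/2$. By continuity, the estimate holds up to $L+3\tilde T$. Lemma 4 now gives

$$\mathcal E(L-\tilde T/2)\ge c\varepsilon_1-C\varepsilon_1^{5/4}.$$

For a small fixed $\varepsilon_1$, the right side is a positive constant independent of $\alpha$. ∎

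## 6 The case of well separated synaptic pulses

We now construct reliable retrieval states. Call a neuron *excitable* if, without input, it has a linearly stable rest state with $V<V_0$ that attracts every solution. A current pulse applied at rest is *subthreshold* if $V$ stays below $V_0$. It *evokes one spike with latency* $t_0$ if $V$ first reaches $V_0$ at $t_0$, with $\dot V(t_0)>0$, and $V<V_0$ on $[t_0+\tau_{ref}/2,\infty)$. Let

$$S(t)=\frac{e^{-t/\tau_1}-e^{-t/\tau_2}}{\tau_1-\tau_2}\,\mathbf 1_{t\ge0}.$$

**Theorem 3.** *Let the neuron be excitable and let $Q$ be finite. Put $S_1=A_{pyr}S(\cdot-d)$, $S_0=-A_{int}S(\cdot-d)$ and*

$$c_n=\big[A_{pyr}w(2\pi n/Q)-A_{int}\big]/Q,$$

*with $A_{pyr}>0$ and $c_1>0$.*

*(a) Let $d=A_{int}=0$, and use the window (4) with $T=Q\Delta$. Suppose that $c_1[S(t)-S(t-2t_0)]$ evokes one spike with latency $t_0$. If $\Delta$ and $Q$ are sufficiently large, with $c_1$ held fixed, there is a reliable perfect retrieval state satisfying (S1) and (S2).*

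*(b) Suppose that $c_1S$ evokes one spike with latency $t_0$, and that $c_nS$ is subthreshold for $n\not\equiv1\pmod Q$. Put*

$$\Gamma=\frac{A_{pyr}\max_m|w_m|}{A_{pyr}\,w(2\pi/Q)-A_{int}}.\tag{20}$$

*For sufficiently large $d$ there is a reliable perfect retrieval state satisfying (S1). It satisfies (S2) if $\Gamma<1$. If $\Gamma>1$, some $D_m$ has a zero with positive real part.*

*In the stable cases, $\sigma>0$ provided that the latency has a nonzero derivative with respect to the pulse amplitude $c_1$.*

*Proof.* Write $\tilde\Delta=\tilde T/Q$, and let $\tilde\Delta-d$ range over a small interval around $t_0$. The current (5) is $\sum_nc_nS(t+n\tilde\Delta-d)$.

In (b) it consists of the pulses $c_nS$, with spacing $H=\tilde\Delta$. In (a) we have $c_0=0$, $c_{-1}=-c_1$, and $|c_n|\le Ce^{-(|n|-1)\Delta/\tau_{W,1}}$ for $1\le|n|\le Q/2$. Grouping the terms by periods gives pulses with spacing $H=\tilde T$, which converge to $c_1[S(t+\tilde\Delta)-S(t-\tilde\Delta)]$. In both cases $H\to\infty$, and the pulses have a common exponential envelope.

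*Entrainment.* The proof of (11) used only (R2), so it applies to the rest state. Hence the distance of any solution from rest is eventually at most $C\sum_ke^{-c|t-kH|}$. The difference of two solutions then obeys a linear equation. Its matrix differs from the Jacobian at rest by a term whose norm has integral at most $C(1+(t-s)/H)$ over $[s,t]$. The same holds for the variational equation. For large $H$, Gronwall's inequality gives exponential decay with constants independent of $H$. Applying this to $\xi(\cdot+\tilde T)-\xi$ produces a periodic solution. It satisfies (R2), and $|Z(s)|\le Ce^{-cs}$ uniformly.

*The period.* Between pulses this solution comes arbitrarily close to rest. Near each pulse it therefore converges, together with its derivative, to the response from rest. So it has a transversal crossing at the time $d-\tilde\Delta+t_0+o(1)$, and it lies below threshold from $2\tau_{ref}/3$ after this crossing until the next one, a period later. The crossing time is continuous in $\tilde\Delta$. By the intermediate value theorem it vanishes for some $\tilde\Delta=d+t_0+o(1)$. This gives (R1).

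*The characteristic functions.* Put $K=Z*S'(\cdot-d)$, $p_n=c_nK(n\tilde\Delta)$ and $z=e^{-\lambda\tilde\Delta}$. Since $|K(t)|\le Ce^{-c(t-d)}$, in both cases $\sum_{n\ge2}n|p_n|\to0$. The identity $D(0)=0$ says that $\sum_{n\ge1}p_n=1$, so $p_1\to1$ and

$$D=(1-z)\Big[1+\sum_{n\ge2}p_n(z+\dots+z^{n-1})\Big].$$

The bracket tends to one uniformly on $|z|\le1$, which proves (S1). Next,

$$D_m=1-\frac{A_{pyr}w_m}{Q}\sum_{n\ge1}K(n\tilde\Delta)z^n.$$

In (a) we have $A_{pyr}|w_m|\le\sum_{n\bmod Q}|c_n|\le C$, so $D_m=1+O(1/Q)$ on $|z|\le1$. In (b), $D_m$ converges uniformly on this disc to $1-A_{pyr}w_mz/(Qc_1)$. Rouché's theorem gives the two alternatives.

Finally, $A_{pyr}^{-1}\sum_kG_1(\tilde\Delta+k\tilde T)$ converges to minus the derivative of the latency with respect to the amplitude. If this is nonzero, some $\hat G_1(in\omega)$ is nonzero, and so $\sigma>0$. ∎

### 6.1 Global inhibition can reduce the capacity to one

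Appendix A treats the Hodgkin-Huxley neuron with a sufficiently strong hyperpolarizing bias and a sufficiently fast synapse. This neuron is excitable, negative pulses are subthreshold, and the remaining hypotheses of Theorem 3 hold for a suitable $c_1$. By part (a), there are Hodgkin-Huxley networks without delay for which (9) holds unconditionally.

For part (b), take the learning parameters of [6]: $T=100$, $Q=10$, $\tau_{W,1}=10$ and $\tau_{W,2}=5$. The window is odd, and evaluating (4) gives

$$w(2\pi n/10)\approx0.04649,\ 0.02334,\ 0.00928,\ 0.00310,\ 0\quad(n=1,\dots,5),\qquad\max_m|w_m|\approx0.01203.$$

Vary the ratio $A_{int}/A_{pyr}$ while keeping $c_1$ fixed. For each ratio in $[0.024,0.046]$, all the other $c_n$ are negative, so a single pattern is stored when $d$ is large. For large $d$, small $\varepsilon$ and $N\to\infty$, formula (20) and the corollary give

$$P^c(\varepsilon)=\begin{cases}(1+O(\varepsilon^{1/4}))\,\varepsilon^2N/\sigma^2,&0.024\le A_{int}/A_{pyr}\le0.034,\\[2pt]1,&0.035\le A_{int}/A_{pyr}\le0.046.\end{cases}$$

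The perfect retrieval state exists and satisfies (S1) in both ranges. An analysis restricted to the retrieved pattern therefore cannot detect this transition.

## 7 Discussion

For a reliable retrieval state and a balanced window, two encoded patterns already display every linear instability that can prevent extensive storage at small load. When the stability conditions hold, the capacity at a given small timing precision is proportional to $N$. Its coefficient follows from (7), which requires only the linear response of one neuron.

The results have several limits.

- We determine the capacity at a small prescribed precision. We do not locate the larger loading rate at which replay collapses altogether, which is what the simulations of [6, 8] estimate.
- The capacity refers to the chosen retrieval state. Theorem 2 does not describe the attractor reached after the instability, and we do not treat additional zeros on the imaginary axis.
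- The cue must bring the currents within a fixed small distance of the retrieval state. We have not analyzed the transient that follows the brief trigger used in [6].
- The parameters of section 6 were chosen to permit a proof and are not physiological. We have not checked the hypotheses at the parameter values simulated in [6]. That is a numerical problem for a single neuron.

Finally, the network need not converge to an exactly periodic orbit. Some neurons may keep misfiring, and the set of such neurons may change from cycle to cycle. The proofs of Lemma 4 and Theorem 1 show that their fraction is eventually $O(\alpha^{5/4})$, so these failures do not accumulate.

## Appendix A The hyperpolarized Hodgkin-Huxley neuron

With unit capacitance, the standard equations [19] are

$$\dot V=-\bar g_{Na}m^3h(V-V_{Na})-\bar g_Kn^4(V-V_K)-g_L(V-V_L)+I,\qquad\dot y=k_y(V)\,[y_\infty(V)-y],$$

for $y=m,h,n$. Besides smoothness, we use only that $k_y>0$, that $0<y_\infty<1$, and that $y_\infty'(V)=O(e^{-c|V|})$ as $V\to-\infty$. A constant bias current shifts $V_L$, so we put $V_L=-B$ with $B$ large.

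*Excitability.* Whatever the gating variables, the ionic part of $\dot V$ is positive for $V<-B$. It is at most $-g_LB/2$ for $V\ge-c'B$, where $c'>0$ is a small constant. Without input, every solution therefore enters the strip $-B-1\le V\le-c'B$. By the intermediate value theorem, the strip contains an equilibrium $(V^r,y^r)$. Negative pulses applied there keep $V\le-c'B$, so they are subthreshold.

In the strip, the gating equations and the voltage equation give respectively

$$\limsup|y-y^r|\le Ce^{-cB}\limsup|V-V^r|,\qquad\limsup|V-V^r|\le CB\max_y\limsup|y-y^r|.$$

For large $B$ all these limits vanish, so the equilibrium attracts every solution.

Suppose that its Jacobian had an eigenvalue with $\operatorname{Re}\lambda\ge0$. Eliminating the gating variables, and using $|k_y/(\lambda+k_y)|\le1$, gives $|\lambda+g^r|\le CBe^{-cB}$. Here $g^r\ge g_L$ is the total conductance at rest, so this is impossible for large $B$.

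*One spike.* Fix a large $B$, put $c_1=V_0+1-V^r$, and replace $S$ by $S^\tau(t)=\tau^{-1}S(t/\tau)$. As $\tau\to0$, the response to $c_1S^\tau$ satisfies

$$V(\tau s)\to V^r+c_1\int_0^sS$$

in $C^1$ on compact sets, because the ionic current stays bounded. The first crossing is therefore transversal, and it occurs at a time $t_0=O(\tau)$. Subtracting $c_1S^\tau(t-2t_0)$ does not affect this crossing.

For either pulse, the accumulated charge stays in $[0,c_1]$. Hence $V\le V_0+2$ up to the time $\sqrt\tau$, if $\tau$ is small. After that time the input is at most one, so $\dot V\le1-g_LB/2$ whenever $V\ge-c'B$. Thus $V<V_0$ from the time $\sqrt\tau+O(1/B)$ onward. For large $B$ and then small $\tau$, both pulses evoke one spike.

On $[0,t_0]$ the fundamental matrix tends to the identity. The response function is therefore positive there, and the latency has a strictly negative derivative with respect to the amplitude. All the hypotheses used in section 6.1 hold.
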